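# Temporal Diameter and Temporal Betweenness in Truly Subquadratic Time on Minor-Free Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We break the quadratic barrier for basic path statistics of temporal graphs whose underlying graph excludes a fixed minor $K_h$. Let $n$ be the number of nodes and $M$ the number of temporal edges. Our main result is a $(1+\varepsilon)$-approximation of the shortest and shortest-foremost temporal diameter in expected time $O(M^{2-c})$, where $c=c(h,\varepsilon)>0$, for arbitrary time labels. This holds although temporal balls have unbounded VC-dimension already on series-parallel graphs. We also compute the temporal connectivity rate exactly in expected time $\tilde O(Mn^{1-1/(h-1)})$. When the edges entering each node have distinct labels, the same time suffices for the exact prefix-foremost betweenness of all nodes and edges. Under the Orthogonal Vectors hypothesis, $c$ must vanish with $\varepsilon$ even on planar graphs. On general graphs, the same hypothesis excludes an $o(n)$-approximation of the shortest temporal diameter in truly subquadratic time.

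## 1 Introduction

The temporal betweenness of a node measures how many optimal time-respecting paths traverse it. Computing it takes one traversal per source, which is quadratic on sparse networks. Cruciani's MANTRA framework [12] therefore samples. Its analysis singles out three characteristic quantities: the temporal diameter, the average path length and the connectivity rate. These are expensive to compute too, so they are also sampled.

Sampling has two limits. Additive estimates say little about small centralities, and a maximum such as the diameter may be attained by a single pair. On general temporal graphs, conditional lower bounds stand in the way of doing better. Many temporal networks, however, are schedules on a physical infrastructure. We ask whether the structure of the infrastructure helps when the schedule is arbitrary.

Static algorithms do not answer this question. The time-expanded graph of a planar network can contain arbitrarily large clique minors. Moreover, two temporal paths can cross without either offering the other a shortcut, because one arrives earlier while the other has used fewer hops.

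**Contributions.** For temporal graphs with a $K_h$-minor-free underlying graph:

1. We prove three structural bounds on temporal reachability and hop distances (Section 4.1).
2. We give a truly subquadratic approximation scheme for the shortest and shortest-foremost temporal diameter (Section 4.2). Its output is always correct, and its accuracy does not depend on the connectivity rate.
3. We compute the connectivity rate exactly in truly subquadratic time. In the absence of ties, we do the same for the prefix-foremost betweenness, diameter and average path length (Section 4.3).
4. We show that the restriction on the graph, the dependence of the exponent on $\varepsilon$, and the choice of the prefix-foremost criterion are conditionally necessary (Section 5).

All proofs are in the appendix.

## 2 Related Work

Buß et al. [7] classified the variants of temporal betweenness and computed the prefix-foremost one in $\tilde O(nM)$ time. Brunelli et al. [6] obtained $O(nM)$ for the shortest and shortest-foremost ones. ONBRA [24] and MANTRA [12] give additive approximations. Calamai et al. [8] proved quadratic conditional lower bounds for temporal diameters. We know of no earlier truly subquadratic algorithm for our problems on planar temporal graphs. For the largest finite distance in general static digraphs, see [3, 27].

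In static minor-free graphs, balls have bounded VC-dimension [4, 11], and this yields subquadratic diameter algorithms [13, 14, 19, 22]. Static planar reachability is studied in the same way in [20].

We borrow several ideas from this literature. Lemma 1 is a temporal version of the Voronoi contraction argument behind such bounds and behind the support graphs of [5]. Processing a piece once per distinct boundary pattern follows Le and Wulff-Nilsen [22]. Section 4.3 uses orders with few crossings [10, 13], built by sampling as in [9, 14], and sweeps through trees in the spirit of Klein [21]. Lemma 4 adapts the sample compression method of Moran and Yehudayoff [23] and its real-valued version [17].

The VC-dimension bound fails for temporal balls (Section 5). Lemmas 2 and 3 replace it and are, to our knowledge, new.

## 3 Preliminaries

**Temporal Graphs and Paths.** A temporal graph $\mathcal G=(V,\mathcal E)$ has $M$ directed temporal edges $(u,v,t)$, with $1\le t\le T\le M$, and no isolated nodes. Its *underlying graph* $G$ forgets times, directions and multiplicities. A temporal path has strictly increasing times.

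An *appearance* is a pair $(v,t)$ with $0\le t\le T$. We identify a source $s$ with $(s,0)$. For $t\le t'$, let $d((u,t),(v,t'))$ be the least number of edges of a temporal path from $u$ to $v$ with all times in $(t,t']$. It is $\infty$ if there is no such path or if $t>t'$. We write $y\leadsto x$ when $d(y,x)<\infty$.

Call $(v,0)$, $(v,T)$, and the appearances $(u,t-1),(v,t)$ of each edge $(u,v,t)$ *relevant*. The *time-expanded graph* joins consecutive relevant appearances of a node by arcs of weight 0, and $(u,t-1)$ to $(v,t)$ by an arc of weight 1. It has size $O(M)$ and its distances are given by $d$.

The *foremost time* $a_s(z)$ is the least $t$ with $s\leadsto(z,t)$. We use three criteria for a path from $s$ to $z$:

- It is *shortest* (sh) if it has $d(s,(z,T))$ edges.
- It is *shortest-foremost* (sfm) if it arrives at time $a_s(z)$ and has $d(s,(z,a_s(z)))$ edges.
- It is *prefix-foremost* (pfm) if each of its edges $(u,v,t)$ has $t=a_s(v)$.

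The diameter $D^{(\star)}$ is the largest number of edges of a $(\star)$-optimal path. The connectivity rate $\zeta$ is the fraction of ordered pairs of distinct nodes joined by a temporal path.

We call $\mathcal G$ *tie-free* if the edges entering each node have distinct times. The pfm paths from $s$ then form a tree $\mathcal T_s$.

**Temporal Betweenness Centrality.** Let $\sigma_{sz}$ count the $(\star)$-optimal paths from $s$ to $z$, and $\sigma_{sz}(v)$ those with internal node $v$. Then
$$b_v^{(\star)}=\frac1{n(n-1)}\sum_{s\ne z,\ \sigma_{sz}>0}\frac{\sigma_{sz}(v)}{\sigma_{sz}}.$$
Edge betweenness is defined in the same way. The average number of internal nodes is $\rho^{(\star)}=\sum_v b_v^{(\star)}$ [12].

**Minors, VC-Dimension and Distance Profiles.** Outside Section 5, $G$ excludes $K_h$ as a minor, with $h\ge4$. Hidden constants depend on $h$ and the accuracy, and $\tilde O$ hides powers of $\log M$. Fix $\eta>0$ with $1/\eta$ an integer, and put
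$$\kappa=1+\eta,\qquad L=1/\eta+1,\qquad j=hL.$$
We use the following known facts.

- **(F1)** A $K_h$-minor-free graph on $N\ge1$ vertices has bounded degeneracy, hence $O(N)$ edges and $O(N)$ cliques.
- **(F2)** (Sauer–Shelah) A set system of VC-dimension $D$ on $N$ points has $O(N^D)$ sets.
- **(F3)** [1] A matrix over $\{0,1,*\}$ *shatters* a set of columns if every 0/1 pattern on them occurs in a row. If it has $N$ columns and shatters no set of size above $D$, its stars can be filled in so that only $N^{O(D\log N)}$ distinct rows remain.
- **(F4)** [2, 15] For $r\le M$, in $\tilde O(M^{3/2})$ time one can partition $\mathcal E$ into $O(M/r)$ *pieces*, each with $O(r)$ edges and $O(\sqrt r)$ *boundary* nodes. A boundary node is one incident to several pieces. The other nodes are *inner*.
- **(F5)** [16, Theorem 1.1] In a digraph of size $m$ with weights in $\{0,1\}$, $\kappa$-approximate distances from a source can be maintained explicitly and deterministically in $\tilde O(m)$ total time, under insertions of arcs leaving the source.

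For (F4), subdivide every temporal edge and take an $r$-division of the resulting $K_h$-minor-free graph. Assigning each edge to a piece containing one of its halves adds $O(\sqrt r)$ boundary nodes per piece.

We apply (F5) to the reversed time-expanded graph. Given a node $w$, join a new source to the appearances of $w$ in chronological order, and record the running minimum of each estimate. In $\tilde O(M)$ time this gives the *profile* of $w$. It consists of values $\tilde d(y,(w,t))$ for all relevant $y$ and $(w,t)$. They are accessible in $O(\log M)$ time, are non-increasing in $t$, and satisfy $d\le\tilde d\le\kappa d$.

## 4 Subquadratic Algorithms on Minor-Free Temporal Graphs

### 4.1 Structural bounds

For a family $X$ of appearances, possibly with repetitions, the *trace* of an appearance $y$ is $I_X(y)=\{x\in X:y\leadsto x\}$.

**Lemma 1.** *There is a $K_h$-minor-free graph on $X$ in which every nonempty trace induces a connected subgraph. There are $O(|X|^{h-1})$ distinct traces.*

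If the members of $X$ carry few colors and only the colors are observed, the bound becomes linear in $|X|$.

**Lemma 2.** *If each member of $X$ has one of $K$ colors, the traces have $O(1+|X|K^{h-1})$ distinct color sets.*

We turn to hop distances. Sources $s_1,\dots,s_j$ form a *$\theta$-diagonal* with appearances $x_1,\dots,x_j$ if
$$d(s_c,x_c)\le\theta\quad\text{and}\quad d(s_c,x_{c'})>\kappa\theta\qquad\text{for all }c\ne c'.$$
Diagonals exist even in planar graphs, but for given targets they cannot occur in many places.

**Lemma 3.** *Fix $\theta>0$ and $x_1,\dots,x_j$.*

*(a) If $s_1,\dots,s_j$ form a $\theta$-diagonal, no set of fewer than $h$ nodes meets, for every $c$, all temporal paths from $s_c$ to $x_c$.*

*(b) A family of pairwise disjoint connected node sets of $G$, each containing the sources of a $\theta$-diagonal, has size $O((\theta+1)^{jL+1})$.*

### 4.2 Fast approximation of the temporal diameter

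**Theorem 1.** *For every $h$ and $\varepsilon>0$ there is $c>0$ with the following property. Given a temporal graph with a $K_h$-minor-free underlying graph and $\star\in\{\mathrm{sh},\mathrm{sfm}\}$, one can compute in expected time $O(M^{2-c})$ a value $\hat D$ with $D^{(\star)}\le\hat D\le(1+\varepsilon)D^{(\star)}$.*

The algorithm divides $\mathcal E$ into pieces of size $O(r)$, where $r$ is a small power of $M$, and tests guesses $H$ for the diameter.

The *portals* of a piece $R$ are the appearances $(w,t-1)$ such that $(w,v,t)\in R$ and $w$ is a boundary node. A *query* is a pair $(x,\lambda)$ of a portal $x$ and a length $\lambda\in\{\eta H,2\eta H,\dots,H\}$. The queries with the same node and length form a *chain*, ordered by time. There are $O(r)$ queries in $O(\sqrt r)$ chains.

A *summary* of a source $s$ is a pair $(U,F)$. Here $U$ is the set of portals that $s$ reaches. The set $F$ meets every chain in a suffix and satisfies
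$$\{(x,\lambda):d(s,x)\le\lambda\}\ \subseteq\ F\ \subseteq\ \{(x,\lambda):d(s,x)\le\kappa^9\lambda\}.\tag{1}$$
A summary occupies $O(\sqrt r)$ words.

A summary is *checked* as follows. From $U$, compute the reachable inner nodes $z$ of $R$ and their foremost times. Let $z^\star=(z,T)$ for sh and $z^\star=(z,a_s(z))$ for sfm. With $d_R$ denoting distances inside $R$, the check passes if every such $z$ satisfies
$$e(z):=\min_{(x,\lambda)\in F}\big(\lambda+d_R(x,z^\star)\big)\le\kappa H.$$
A source $s$ that is an inner node of $R$ is checked separately, with $(s,0)$ added to $U$ and $((s,0),0)$ added to $F$.

> **Algorithm 1.**
> 1. Compute the pieces and the profiles of all boundary nodes.
> 2. For $H=1,\kappa,\kappa^2,\dots$:
>    - For each source $s$ and each boundary node $z$ that it reaches, check that $\tilde d(s,z^\star)\le\kappa H$.
>    - For each piece, compute a summary of every source, sort the summaries, and check each distinct one.
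>    - If all checks pass, return $\kappa^{10}H$.

The difficulty is to use the slack in (1) so that many sources receive the same summary. For large $H$ this follows from Lemma 2. For small $H$, Lemma 3 shows that most sources lie in classes without diagonals, and we compress those classes.

Let $S$ be a set of sources, and $Q$ a set of at most $K$ queries divided into $k$ chains. Let $\varphi:S\times Q\to[0,\infty]$ be non-increasing along each chain and computable in $\tilde O(1)$ time. Fix $\theta_0<\dots<\theta_4$ and a constant $J$. Call $S$ *tame* if there are no $i\le3$, $s_1,\dots,s_J\in S$ and $q_1,\dots,q_J\in Q$ with
$$\varphi(s_c,q_c)\le\theta_i\quad\text{and}\quad\varphi(s_c,q_{c'})>\theta_{i+1}\qquad\text{for all }c\ne c'.$$

**Lemma 4.** *In $\tilde O(k)$ time per source, a randomized algorithm assigns to each $s\in S$ a set $F(s)$ that meets every chain in a suffix and satisfies*
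$$\{q:\varphi(s,q)\le\theta_0\}\subseteq F(s)\subseteq\{q:\varphi(s,q)\le\theta_4\}.$$
*If $S$ is tame, the expected number of distinct sets is $O(K^a)$, where $a$ depends only on $J$.*

**Lemma 5.** *There is $\gamma=\gamma(h,\eta)\in(0,1)$ such that, for $r=M^\gamma$, every piece and every $H$, summaries of all sources can be computed from the profiles in $\tilde O(M\sqrt r)$ time. The expected number of distinct summaries is $O(M/r)$.*

### 4.3 Exact temporal betweenness

By Lemma 1, the sources can be ordered so that consecutive ones have nearly the same foremost tree on average. We compute only the differences.

**Theorem 2.** *If the underlying graph is $K_h$-minor-free, then in expected time $\tilde O(Mn^{1-1/(h-1)})$ one can compute:*

*(a) $\zeta$, and a data structure that returns any $a_s(z)$ in $O(\log n)$ time;*

*(b) if $\mathcal G$ is tie-free, the pfm betweenness of all nodes and temporal edges, $D^{(\mathrm{pfm})}$ and $\rho^{(\mathrm{pfm})}$.*

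For planar graphs the bound is $\tilde O(Mn^{3/4})$. On a sparse underlying graph, Dijkstra's algorithm with binary search over the labels gives $\tilde O(M+n^2)$. Theorem 2 improves on this when $M$ is polynomially below $n^{1+1/(h-1)}$. That includes the case $M=\tilde O(n)$, where the earlier bounds are quadratic in the input size.

## 5 Conditional Lower Bounds

In the Orthogonal Vectors (OV) problem we are given $A,B\subseteq\{0,1\}^k$ of size $N$, and ask whether some $a\in A$ and $b\in B$ are orthogonal. The OV hypothesis says that no randomized algorithm decides this in time $N^{2-\delta}\mathrm{poly}(k)$ for any $\delta>0$. It follows from the randomized Strong Exponential Time Hypothesis [28].

**Theorem 3.** *Assume the OV hypothesis and let $0<c<1$. No $O(M^{2-c})$-time algorithm does any of the following.*

*(a) Distinguish $D^{(\mathrm{sh})}\le2$ from $D^{(\mathrm{sh})}=\Omega(n)$ on general temporal graphs with $\zeta=1$.*

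*(b) Compute $\zeta$ or $\rho^{(\mathrm{pfm})}$ on general tie-free temporal graphs.*

*(c) Approximate $D^{(\mathrm{sh})}$ or $D^{(\mathrm{sfm})}$ as in Theorem 1, with $\varepsilon=c/27$, on tie-free planar temporal graphs.*

*(d) Compute the sh or sfm betweenness of one node on tie-free temporal graphs of underlying treewidth 2.*

Theorem 4 of [12] states an absolute error of $\varepsilon/\zeta$ for the sampled diameter. Its proof controls the fraction of pairs within a given distance. Part (a) shows that, under OV, this guarantee cannot extend to the maximum distance.

The construction for (d) also shows that temporal balls of one common radius have unbounded VC-dimension at treewidth 2.

## 6 Conclusions

Excluding a minor from the underlying graph allows truly subquadratic algorithms for the temporal diameter, the connectivity rate and the prefix-foremost betweenness. The saving $c$ in Theorem 1 is very small, and we make no claim of practicality for it. Theorem 3 bounds it by $O(\varepsilon)$. Whether that can be attained is open, as is the extension of Theorem 2(b) to graphs with ties.

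# Appendix

## A Missing proofs

### Proof of Lemma 1

For each node $v$ with $I_X((v,0))\neq\emptyset$, let $\ell(v)$ be the largest $t$ with $I_X((v,t))\ne\emptyset$. In order of decreasing $\ell$, give each such node an *owner* $o(v)\in X$.

If $(v,\ell(v))$ belongs to $X$, let one copy of it be $o(v)$. Otherwise, by maximality of $\ell(v)$, a path from $(v,\ell(v))$ to $X$ has a first edge $(v,w,t)$. Then $\ell(w)\ge t>\ell(v)$, and we set $o(v)=o(w)$.

By induction $(v,\ell(v))\leadsto o(v)$. Hence every appearance of $v$ that reaches $X$ reaches $o(v)$. The nodes owned by $x$, if there are any, form a connected set containing the node of $x$.

Contract these sets and delete the nodes without an owner. Attach each $x=(v,t)$ that owns nothing as a leaf to $o(v)$. The result is a $K_h$-minor-free graph on $X$.

Let $y=(u,t)$ and $x\in I_X(y)$. Every node on a path from $y$ to $x$ has an appearance $y'$ with $y\leadsto y'\leadsto x$, so its owner lies in $I_X(y)$. Consecutive owners are equal or adjacent, and the last one equals or is adjacent to $x$. Thus every member of $I_X(y)$ is connected to $o(u)$ within $I_X(y)$.

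If $h$ appearances were shattered, the graph built for them alone would be $K_h$. So the VC-dimension is at most $h-1$, and (F2) applies. ∎

### Proof of Lemma 2

For each pair of colors, take the graph of Lemma 1 on the members with those two colors. By (F1), these graphs have $O(K|X|)$ edges in total. So some member $x$, say of color $c$, has a set $A$ of $O(K)$ neighbors in their union.

Deleting $x$ changes the color set of $y$ only if $x$ is the only member of color $c$ that $y$ reaches. Suppose that such a $y$ also reaches color $c'$. Its trace in the graph for $\{c,c'\}$ is connected, so it contains a neighbor of $x$. That neighbor must have color $c'$.

The color set of $y$ therefore consists of $c$ and the colors of $I_A(y)$. By Lemma 1 there are $O(K^{h-1})$ such sets. Deleting $x$ thus lowers the count by $O(K^{h-1})$ at most, and induction on $|X|$ finishes the proof. ∎

### Proof of Lemma 3

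For each diagonal and each $c$, fix a path from $s_c$ to $x_c$ with at most $\theta$ edges. A node of this path followed by $m$ further edges has *level* $\lfloor m/(\eta\theta)\rfloor$. There are $L$ levels, and the nodes of one level form a *segment* of the path.

*Claim.* For $c\ne c'$, a path to $x_c$ and a path to $x_{c'}$ cannot share a node at the same level, even if they belong to different diagonals.

Suppose they do. By symmetry, the first path, starting at $s_c$, arrives there no later than the second. It can then continue along the second path, which adds fewer than $\eta\theta$ edges to its length. So $d(s_c,x_{c'})\le\kappa\theta$, a contradiction.

Part (a) follows, since fewer than $h$ nodes offer fewer than $j$ pairs (node, level).

For (b), let $P_{\Gamma,c}$ be the paths fixed for the set $\Gamma$. Put $\beta=2h^3(j+1)(\theta+1)$, and suppose the family has at least $\beta^{jL+1}$ sets.

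Repeat the following while possible. Find an unmarked pair $(c,\ell)$ and a node that lies in the level-$\ell$ segment of $P_{\Gamma,c}$ for at least a $1/\beta$ fraction of the surviving sets $\Gamma$. Discard the other sets and mark $(c,\ell)$. There are at most $jL$ steps, so at least $\beta$ sets survive.

Each $(c,0)$ gets marked, because all paths to $x_c$ end at the same node. Let $\ell_c$ be the highest marked level of $c$. Since $j=hL$, some set $C$ of $h$ indices has a common value $\ell_c=\ell$. For $c\in C$, all surviving level-$\ell$ segments contain a common node $z_c$.

Let $\Gamma^+$ be $\Gamma$ together with the segments above level $\ell$ of the paths $P_{\Gamma,c}$, $c\in C$. These segments form initial subpaths starting in $\Gamma$, so $\Gamma^+$ is connected. Their levels are unmarked and the sets $\Gamma$ are disjoint. Hence any fixed node lies in at most a $(j+1)/\beta$ fraction of the sets $\Gamma^+$.

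Draw surviving sets $\Gamma_1,\dots,\Gamma_h$ independently and uniformly. The probability that some $P_{\Gamma_i,c}$ with $c\in C$ meets some $\Gamma_{i'}^+$ with $i'\ne i$ is at most
$$h^3(\theta+1)(j+1)/\beta=1/2.$$
Fix an outcome where this does not happen. Then the $\Gamma_i$ are distinct and the $\Gamma_i^+$ are pairwise disjoint. No $\Gamma_i^+$ contains any $z_c$, since $z_c$ lies on a path of every chosen set.

For each $i$ and $c\in C$, walk backwards from $z_c$ along $P_{\Gamma_i,c}$, stopping just before entering $\Gamma_i^+$. The walk stays in the level-$\ell$ segment, because that segment either starts in $\Gamma_i$ or is preceded by a node of $\Gamma_i^+$. Let $W_c$ be the union of these $h$ walks.

Each $W_c$ is connected, avoids all the $\Gamma_i^+$, and is adjacent to each of them. By the claim, the $W_c$ are pairwise disjoint. So $G$ has a $K_{h,h}$ minor, and hence a $K_h$ minor, a contradiction. ∎

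### Proof of Lemma 4

*A sampling bound.* There is a constant $p=p(J)$ with the following property. Suppose a matrix over $\{0,1,*\}$ shatters no $2J$ columns, and draw $p$ columns independently from a distribution $\mu$. With probability at least $0.9$, every row satisfies
$$\mu(\text{its ones})+(\text{fraction of the sample on which it is }0)\le1.1.\tag{2}$$

To see this, draw a second sample of size $p$. Suppose a row violates (2). For large $p$, with probability at least $1/2$, its fraction of ones on the second sample is within $0.05$ of $\mu(\text{its ones})$. Every completion of the row then has averages on the two samples that differ by more than $0.05$.

Condition on the $2p$ columns, and swap corresponding elements of the two samples at random. By (F3) only $(2p)^{O(J\log p)}$ completions need be considered. By Hoeffding's inequality, each shows such a difference with probability $e^{-\Omega(p)}$. A union bound proves (2) for large $p$.

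*Labels.* Fix $s$. In each chain, label *positive* the first query with $\varphi(s,q)\le\theta_0$, and *negative* the last query with $\varphi(s,q)>\theta_4$, when they exist. A union of suffixes is a valid $F(s)$ if it contains all positive queries and no negative one. If nothing is labeled, output $\emptyset$.

Classify a source $s'$ on a labeled query $q$ by the value $\varphi(s',q)$:

| | exact | good | fair |
|---|---|---|---|
| $q$ positive | $\le\theta_0$ | $\le\theta_1$ | $\le\theta_2$ |
| $q$ negative | $>\theta_4$ | $>\theta_3$ | $>\theta_2$ |

Assume for now that $S$ is tame.

*Weak learning.* Keep one dictionary for all of $S$, indexed by $p$-tuples of labeled queries. Given a distribution $\mu$ on the labeled queries of $s$, draw a $p$-tuple and look it up. If it is absent, store $s$ under it. The source $s'$ returned is exact on the whole tuple.

Consider the matrix with rows $S$ and the labeled queries as columns, with 0 for "exact" and 1 for "not good". Shattering $J$ positive columns would violate tameness with $i=0$. Shattering $J$ negative ones would violate it with $i=3$. So (2) applies. With probability at least $0.9$, whatever the dictionary holds, $s'$ is good on $\mu$-mass at least $0.9$.

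*Boosting.* Give each labeled query weight 1, and run $m=\lceil10\log_2(2k)\rceil$ rounds. In each round, obtain such an $s'$ for the normalized weights, and double the weights where $s'$ is not good. The final total weight is at most $2k\cdot1.1^m$. So each query is doubled at most $\log_2(2k)+0.14m<m/4$ times. On every labeled query, at least $3/4$ of the $m$ sources are therefore good.

*Sparsification.* Now take the labeled queries as rows and these $m$ sources as columns, with 1 for "good" and 0 for "not fair". By tameness with $i=1$, the positive rows shatter no $J$ columns. The same holds for the negative rows, with $i=2$.

Draw $p$ of the sources uniformly and apply (2) twice. With probability at least $0.8$, on every labeled query at most a $0.35$ fraction of them is not fair. Output
$$F(s)=\{q:\varphi(s',q)\le\theta_2\text{ for more than half of the drawn }s'\}.$$
This is a valid union of suffixes, and it is found by binary search in each chain. It is determined by $p$ dictionary entries, so it takes at most $(2K)^{p^2}$ values.

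*Failures.* The success of each random step can be verified in $\tilde O(k)$ time. Retry each step up to $O(\log M)$ times. If all attempts fail, output $\{q:\varphi(s,q)\le\theta_0\}$. The output is then valid, and the time bound holds, for every $S$. If $S$ is tame, the expected number of such fallback outputs is at most 1. ∎

### Proof of Lemma 5

The sets $U$ are read from the profiles and take $O(r^{h-1})$ values by Lemma 1. It suffices to make $F$ take $O(M/r^h)$ values in expectation.

Let $J=j/\eta$, let $a$ be the exponent from Lemma 4, and put $g=r^{2a+4h}$. Choose $\gamma$ so that
$$r^{j+h}g^{jL+2}\le M.\tag{3}$$
Compute, once for all pieces, a second division (F4) whose pieces have at most $g$ nodes. Let $B$ consist of its boundary nodes and those of the current piece $R$. Then $|B|=O(M/\sqrt g)$, every component of $G-B$ has at most $g$ nodes, and the node of every portal is in $B$.

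**Case 1: $H\ge g/\eta^2$.** Let $\mathcal G'$ be $\mathcal G$ without the edges whose tail is in $B$. Put $(x,\lambda)$ in $F(s)$ if, in $\mathcal G'$, $s$ reaches a relevant appearance $y$ of a node of $B$ with $\tilde d(y,x)\le\kappa\lambda$. Since $\tilde d$ is monotone, $F(s)$ is a union of suffixes.

If $d(s,x)\le\lambda$, the first visit to $B$ on an optimal path provides such a $y$. Conversely, a path to $B$ in $\mathcal G'$ has at most $g\le\eta\lambda$ edges. So $(x,\lambda)\in F(s)$ implies $d(s,x)\le\kappa^2\lambda$. This proves (1).

For each query $q$ and node $b\in B$, only the latest qualifying appearance of $b$ matters. Give it color $q$. Then $F(s)$ is the color set of the trace of $s$ in $\mathcal G'$, with $O(|B|r)$ members and $O(r)$ colors. By Lemma 2 it takes $O(Mr^h/\sqrt g)=O(M/r^h)$ values.

To compute these sets for one chain, label each relevant appearance of $B$ with the first query for which it qualifies. Then propagate minima backwards through the time-expanded graph of $\mathcal G'$. This takes $\tilde O(M)$ time per chain.

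**Case 2: $H<g/\eta^2$.** Partition the sources into classes of three kinds:

1. a single node of $B$;
2. for a set $A\subseteq B$ with $|A|<h$, the union of all components of $G-B$ with neighborhood $A$;
3. a single component with at least $h$ neighbors.

There are $O(M/\sqrt g)$ classes, by a standard argument (cf. [18]). While some component has two nonadjacent neighbors, contract it into one of them. Each step adds an edge on $B$, so by (F1) there are $O(|B|)$ steps. The neighborhoods of the remaining components are cliques, so by (F1) there are $O(1+|B|)$ distinct ones. Finally, a neighborhood of size at least $h$ belongs to fewer than $h$ components, since there is no $K_{h,h}$ minor.

Apply Lemma 4 to each class separately, with
$$\varphi(s,(x,\lambda))=\tilde d(s,x)/\lambda,\qquad\theta_i=\kappa^{2i+1}.$$
This takes $\tilde O(M\sqrt r)$ time and gives (1).

Suppose a class is not tame. Among the $J$ witnessing queries, $j$ have the same length $\lambda$. Since $d\le\tilde d\le\kappa d$ and $\theta_{i+1}=\kappa^2\theta_i$, the corresponding sources form a $\theta$-diagonal with $j$ portals, where $\theta=\theta_i\lambda=O(g)$.

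This is impossible for a class of the first kind. By Lemma 3(a) it is impossible for the second kind, since every path from the class to a portal meets $A$.

There are $O(1)$ values of $\theta$ and $O(r^j)$ tuples of portals. By Lemma 3(b), only $O(r^jg^{jL+1})$ classes of the third kind are not tame, and each has at most $g$ sources. The expected number of distinct sets $F$ is therefore
$$O\!\left(\frac{M}{\sqrt g}\,r^a+r^jg^{jL+2}\right)=O(M/r^h),$$
by the choice of $g$ and (3). ∎

### Proof of Theorem 1

Choose $\eta$ with $\kappa^{11}\le1+\varepsilon$, and take $r$ from Lemma 5.

*Correctness.* For a boundary node $z$, the profile gives $a_s(z)$ exactly, as the first time with a finite value. It gives $d(s,z^\star)$ within a factor $\kappa$.

Let $z$ be an inner node of $R$. Every path from $s$ to $z$ ends with a subpath inside $R$ that starts at a portal, or at $s$ itself if $s$ is an inner node of $R$. Hence $U$ determines $a_s(z)$, and
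$$d(s,z^\star)=\min_{x\in U}\big(d(s,x)+d_R(x,z^\star)\big).$$
If this is at most $H$, round $d(s,x)$ up to a query length for the minimizing $x$. This adds at most $\eta H$, so (1) gives $e(z)\le\kappa H$. Conversely, (1) gives $d(s,z^\star)\le\kappa^9e(z)$.

So all checks pass if $D^{(\star)}\le H$, and if they all pass then $D^{(\star)}\le\kappa^{10}H$. The first accepted guess is at most $\kappa D^{(\star)}$. The output therefore lies in $[D^{(\star)},\kappa^{11}D^{(\star)}]$.

*Running time.* The divisions take $\tilde O(M^{3/2})$ time, and the $O(M/\sqrt r)$ profiles take $\tilde O(M^2/\sqrt r)$. So do the checks for boundary nodes.

For one piece and one guess, computing and sorting the summaries takes $\tilde O(M\sqrt r)$ time. Each check consists of two searches in the time-expanded graph of $R$ and takes $\tilde O(r)$ time. In expectation there are $O(M/r+r)$ checks. With $O(M/r)$ pieces and $O(\log M)$ guesses, the expected total is $\tilde O(M^{2-\gamma/2})$. ∎

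### Proof of Theorem 2

*Ordering the sources.* Write $S(x)=\{s:s\leadsto x\}$. Let $\mathcal X$ be the multiset containing $(u,t-1)$ and $(v,t-1)$ for each edge $(u,v,t)$. Draw $q=\lceil n^{1/(h-1)}\rceil$ members $x_1,\dots,x_q$ of $\mathcal X$ independently and uniformly. Compute each $S(x_i)$ by a backward search in $O(M)$ time. Sort the sources lexicographically by membership, obtaining $s_1,\dots,s_n$.

Let $\delta(s,s')$ be the fraction of $x\in\mathcal X$ for which $S(x)$ contains exactly one of $s,s'$. By a union bound, with probability at least $1-1/n$, every pair that agrees on the first $i$ samples has $\delta\le(4\ln n)/i$, for all $i\le q$.

By Lemma 1, only $O(i^{h-1})$ consecutive pairs differ within the first $i$ samples. Group the consecutive pairs by the length of their common prefix, in powers of two. This gives
$$\sum_l\delta(s_l,s_{l+1})=O\big((q^{h-2}+n/q)\log n\big).$$
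The sum never exceeds $n$, so the same bound holds in expectation. Thus the sets $S(x)$, $x\in\mathcal X$, consist of $W$ intervals in total, where $\mathbf E[W]=\tilde O(Mn^{1-1/(h-1)})$.

*Part (a).* Starting from $S((v,0))=\{v\}$, scan the edges chronologically and compute
$$S((v,t))=S((v,t-1))\cup\bigcup_{(u,v,t)\in\mathcal E}S((u,t-1))$$
by merging interval lists. Each operand corresponds to a member of $\mathcal X$, so this takes $\tilde O(W)$ time. It also yields the sets
$$S((v,t))\setminus S((v,t-1))=\{s:a_s(v)=t\}$$
as $O(W)$ intervals in total. Their lengths sum to $\zeta n(n-1)$. A binary search among the intervals of $v$ returns $a_s(v)$.

*Part (b).* In a tie-free graph, $(u,v,t)\in\mathcal T_s$ exactly when $a_s(v)=t$. The interval endpoints therefore list all changes along $\mathcal T_{s_1},\dots,\mathcal T_{s_n}$, and there are $O(W)$ of them.

Maintain a rooted forest on $V$, initially without edges. In step $i$, perform the deletions and then the insertions that produce $\mathcal T_{s_i}$. Every intermediate forest is a subforest of the old or the new tree, so each insertion attaches a root below a node of another tree.

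Maintain the depth and the subtree size $c(v)$ of each node. A link or cut adds one number to the sizes along a path to the root, and another to the depths in one tree. Dynamic trees [25, 26] support these updates, value queries and the maximum over a tree in $O(\log n)$ amortized time. The largest depth at the end of a step, over all steps, is $D^{(\mathrm{pfm})}$.

Keep a second counter $w(v)$, initially $n$. Whenever step $i$ adds $\Delta$ to $c(v)$, add $(n-i+1)\Delta$ to $w(v)$. Let $c_l(v)$ be the size after step $l$. After step $i$ we then have
$$\sum_{l\le i}c_l(v)=w(v)-(n-i)\,c(v).$$

The unnormalized betweenness of a node $v$ is $\sum_{l:s_l\ne v}(c_l(v)-1)$. That of an edge $(u,v,t)$ is the sum of $c_l(v)$ over the intervals in which the edge is present. All these values follow from $O(W)$ prefix sums. Finally $\rho^{(\mathrm{pfm})}=\sum_vb_v^{(\mathrm{pfm})}$. ∎

### Proof of Theorem 3

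In each construction, the edges receive distinct times in the order listed.

**(a) and (b).** Take nodes for $A$, $B$ and the coordinates, a path $p_1,\dots,p_m$ with $m=N+k$, and two nodes $f,f'$. Add these edges, omitting loops:

1. $v\to f$ for all $v\notin A$, then $f\to v$ for all $v$;
2. $a\to i$ whenever $a[i]=1$, then $i\to b$ whenever $b[i]=1$;
3. $a\to p_1$ for all $a$, then the path, then $p_m\to b$ for all $b$;
4. $a\to f'$ for all $a$, then $f'\to v$ for all $v\notin B$.

Every pair outside $A\times B$ has distance at most 2. A pair $(a,b)$ has distance 2 if it is not orthogonal, and $m+1=\Omega(n)$ otherwise. Since $M=O(Nk)$, this proves (a).

With only the edges in item 2, both $\zeta$ and $\rho^{(\mathrm{pfm})}$ reveal the number of non-orthogonal pairs. This proves (b).

**(c)** Add a first coordinate equal to 1 on $A$ and 0 on $B$, and a last coordinate equal to 0 on $A$ and 1 on $B$. Let $k$ be the new dimension. Put $\ell=\lceil2/c\rceil$, and repeat vectors so that $N=f^\ell$ for an integer $f$.

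A *merger* is the following plane gadget.

- It has $k$ horizontal paths, called *buses*, directed to the right. Bus $i$ is at height $i$ and has coordinate $i$.
- It has $f$ consecutive input bundles of upward vertical paths, called *wires*. Each bundle has one wire per coordinate, in any order.
- A wire of coordinate $i$ comes from below and crosses buses $1,\dots,i-1$ at shared nodes. It then passes through a *delay* of $\Lambda$ edges and ends on bus $i$.
- One extra wire of coordinate $k$ lies to the right of all the others.
- The right ends of the buses form the output bundle.

Connect outputs to inputs, coordinate by coordinate, to form a complete $f$-ary tree with $\ell$ levels of mergers. Place each $a\in A$ below its own free input bundle, with an edge to wire $i$ when $a[i]=1$.

Build a second copy for $B$, with all edge directions and the order of the coordinates reversed. Join the two root bundles coordinate by coordinate, reflecting one drawing if necessary. Attach a directed *tail* of $2\ell\Lambda$ edges before each $a$ and after each $b$. The graph is planar.

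The edges of each coordinate form an acyclic graph. Assign times first to the tails of $A$, then to coordinates $1,\dots,k$, and last to the tails of $B$, each part in topological order. Within a merger a path moves monotonically in both axes. So it has at most $\sigma=O(\ell fk)$ edges in total outside delays and tails. Put $\Lambda=4\sigma$.

A temporal path can change coordinate only at a crossing, and only to a larger coordinate. In the half of $A$ this means moving from a bus onto a wire, before that wire's delay. Hence a full traversal of a merger uses one delay if it keeps its coordinate, and at least two otherwise.

Several changes within one merger can be replaced by a single change. The path stays on its first bus until that bus crosses the last wire used, and then climbs this wire. The replacement preserves the first and last edges of the path. By time reversal, both observations hold in the half of $B$ too.

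So every temporal path has a replacement with the same first and last edges and at most $4\ell\Lambda+\sigma$ edges outside the tails. An sh- or sfm-optimal path that uses at most one tail thus has at most $6\ell\Lambda+\sigma$ edges.

For a pair whose paths use two tails, the last edge is forced, so sh and sfm coincide. If the corresponding $a$ and $b$ share a coordinate, the distance is again at most $6\ell\Lambda+\sigma$.

If they are orthogonal, then $a$ still reaches $b$, by changing from coordinate 1 to coordinate $k$ on an extra wire. But every path must change coordinate, so the ends of the two tails are at distance at least $(6\ell+1)\Lambda$.

The ratio between the two cases is at least
$$\frac{6\ell+1}{6\ell+1/4}>1+\frac1{9\ell}\ge1+\frac c{27}.$$
Finally $M=N^{1+1/\ell}\mathrm{poly}(k)$, and $(1+1/\ell)(2-c)\le2-c^2/2$. An $O(M^{2-c})$-time algorithm would refute the OV hypothesis.

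**(d)** Take a node $o$, and add these edges:

1. a path $a_0\to\dots\to a_k$ for each $a\in A$;
2. for $i=1,\dots,k$, the edges $a_{k-i}\to o$ with $a[i]=1$, then the edges $o\to b_{i+1}$ with $b[i]=1$;
3. a path $b_{k+1}\to\dots\to b_1$ for each $b\in B$;
4. all edges $a_0\to q_1$, then one path $q_1\to\dots\to q_{k+2}$, then all edges $q_{k+2}\to b_1$;
5. all edges $b_1\to b_0$.

Deleting $o$ leaves a tree, so the treewidth is at most 2. Also $M=O(Nk)$.

All paths from $a_0$ to $b_0$ have the same last edge. A path through $o$ uses coordinates $i\le i'$ with $a[i]=b[i']=1$ and has $k+3+i'-i$ edges. The path through $q_1$ has $k+4$ edges. It is therefore optimal, under either criterion, exactly when $a$ and $b$ are orthogonal. If they are not orthogonal, its prefix to $b_1$ is not optimal either.

The only other pairs with $q_1$ as an internal node are the $N(k+1)$ pairs $(a_0,q_m)$ with $m\ge2$, and each contributes 1. So the unnormalized betweenness of $q_1$ exceeds $N(k+1)$ exactly when an orthogonal pair exists.

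For the remark in Section 5, let $A=\{0,1\}^k$ and let $B$ consist of the unit vectors. The balls of radius $k+3$ around the nodes $a_0$ then shatter the $k$ nodes $b_0$. ∎
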